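# Complete Variable Fixing for Joint Chance Constrained Programs with a Growing Number of Independent Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

Jiang and Xie (2023) fix binary variables of chance constrained programs by comparing inner and outer approximations. For a joint model with independent random right-hand sides and no side constraints, they compute the asymptotic proportion of variables that their single-scenario rule fixes to zero. For normal data, this proportion vanishes rapidly as the number $n$ of rows grows. We show that in the same model all $N$ binary variables can be fixed. Our procedure is deterministic, uses only the data, and is valid on every instance. For any fixed risk parameter and i.i.d. log-concave marginals obeying a curvature condition, such as normal or exponential ones, it runs in time polynomial in both $n$ and $N$. For large $N$, it fixes every variable with probability at least $1-N^{-1/100}$ whenever $n\le N^\alpha$, where $\alpha>0$ is a small constant. The problem is NP-hard in this range. We also show that the analogous guarantee for Gaussian left-hand sides would solve the continuous learning with errors problem.

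*Key words*: Chance Constraint; Distributionally Robust; Variable Fixing; Average-Case Analysis

---

## 1. Introduction

Let $\xi^1,\dots,\xi^N\in\mathbb R^n$ be equiprobable scenarios, $c>0$ a cost vector, $\varepsilon\in(0,1)$ a risk parameter, and $\theta\ge0$ a radius. We study

$$
v^*=\min_{x\in\mathbb R^n,\ z\in\{0,1\}^N}\Big\{c^\top x:\ z_j=1\Rightarrow x\ge\xi^j+\theta\mathbf e,\ \forall j\in[N],\quad \sum_{j\in[N]}z_j\ge N-\lfloor N\varepsilon\rfloor\Big\}. \tag{1}
$$

For $\theta=0$, this is a Regular Chance Constrained Program (RCCP). For $\theta>0$, it is a Distributionally Robust Chance Constrained Program (DRCCP) under a type $\infty$-Wasserstein ambiguity set. It is the sampled form of the model in section 6.1 of Jiang and Xie (2023). We ask how many variables $z_j$ a polynomial-time procedure can provably fix when the scenarios are random.

### 1.1. Relevant Literature of Variable Fixing

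Theorem 1 of Jiang and Xie (2023) cuts off any partial assignment of $z$ whose restricted optimal value exceeds $v^*$. Both values are hard to compute, so the strength of that theorem depends on the bounds that replace them. Their asymptotic analysis concerns their corollary 4, which fixes $z_j=0$ if satisfying scenario $j$ alone costs more than a known upper bound.

For $c=\mathbf e$ and i.i.d. log-concave entries with distribution function $F$, their proposition 6 shows that this rule, given the exact optimal value, asymptotically fixes the proportion

$$
\mathbb P\big\{\mathbf e^\top\xi^1>nF^{-1}\big((1-\varepsilon)^{1/n}\big)\big\}. \tag{2}
$$

Their corollary 10 treats normal and exponential entries. For normal entries, (2) is $\exp(-(1+o(1))\,n\log n)$, and it is below $10^{-12}$ already for $n=10$ and $\varepsilon=0.1$.

Porras et al. (2023) and Roland et al. (2023) develop other reductions of scenario formulations. Lv et al. (2024) fix variables using overlap information when the right-hand side is random. Van Dessel and Glineur (2025) give geometric presolve rules for uncertainty of dimension two or three. To our knowledge, none of these methods is known to fix all variables on random instances.

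### 1.2. Relevant Literature of Random Integer Programs

For constant $n$, enumeration solves (1) in $N^{O(n)}$ time. In general, (1) is NP-hard even for $c=\mathbf e$ and $\theta=0$ (Luedtke et al. 2010). It stays NP-hard for fixed $\varepsilon$ and $n\le N^\alpha$, for any fixed $\alpha>0$. To see this, pad an instance with very large scenarios, which are always discarded, and very small ones, which are always satisfied.

Exact polynomial-time algorithms are known for random knapsack problems (Beier and Vöcking 2004) and for random binary programs with a fixed number of constraints (Dey et al. 2021). Problem (1) has $nN$ linking constraints and is not covered by these results.

We borrow several ideas. Our outer approximation truncates the anchored decomposition of a multivariate function (Kuo et al. 2010), in the spirit of Boole–Bonferroni bounds (Prékopa 1988). We optimize over it by rounding and dynamic programming (Ibarra and Kim 1975). The analysis uses cube-root localization (Kim and Pollard 1990) and an isolation argument (Mulmuley et al. 1987, Beier and Vöcking 2006), applied here to blocks of spacings between order statistics.

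### 1.3. Summary of Contributions

(i) We construct outer approximations of (1) whose error is certified from the data. They give a fixing procedure that is valid on every instance (Theorem 1).

(ii) For independent marginals with quadratic growth and local smoothness, and for sufficiently many scenarios, the procedure fixes all variables with high probability (Theorem 2). Exactly $\lfloor N\varepsilon\rfloor$ are fixed to zero, so (2) is replaced by $\varepsilon$, the largest possible limit. All the others are fixed to one.

(iii) For i.i.d. normal or exponential entries, $c=\mathbf e$, and fixed $\varepsilon$, both the required sample size and the running time are polynomial (Corollary 1). For normal entries, in a wide range of $n$ and $N$, the single-scenario rule fixes no variable while ours fixes all of them (Corollary 2).

(iv) For the Gaussian left-hand-side model in section 6.3 of Jiang and Xie (2023), complete fixing in polynomial time would break a cryptographic assumption (Proposition 2).

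These are complexity results. The exponents are large, and we make no claim about practical performance.

**Organization.** Section 2 develops the procedure, Section 3 analyzes it on random data, and Section 4 concludes. The longer proofs are in Appendix A.

**Notation.** We assume $n\ge2$ and $N\ge3$. We write $[n]=\{1,\dots,n\}$, $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for the $i$th unit vector, and $\Phi$ for the standard normal distribution function. An empty minimum is $+\infty$. Running times count arithmetic operations and comparisons. Throughout,

$$
k=\lfloor N\varepsilon\rfloor,\quad m=N-k,\quad p=1-\varepsilon,\quad t=-\log p,\quad \beta=\varepsilon/p,\quad \tau=1+2\beta/p .
$$

## 2. Variable Fixing via Anchored Outer Approximations

This section is deterministic and makes no assumption on the scenarios.

### 2.1. A Reformulation in Terms of Ranks

Sort each row $i$ in nonincreasing order, breaking ties arbitrarily. Let $R_{ij}\in[N]$ be the rank of $\xi_i^j$, and let $y_i(s)$ be the entry of rank $s+1$. For $r\in\{0,\dots,k\}^n$, define

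$$
z_j(r)=\mathbb I\{R_{ij}>r_i,\ \forall i\in[n]\},\qquad S(r)=\sum_{j}z_j(r),\qquad C(r)=\sum_i c_i\big(\theta+y_i(r_i)\big).
$$

Call $r$ *feasible* if $S(r)\ge m$. For example, $r=0$ is feasible.

A feasible $r$ gives a solution of (1) with binary part $z(r)$ and cost $C(r)$. Conversely, let $(x,z)$ be feasible to (1), and put $r_i(z)=\min\{R_{ij}:z_j=1\}-1$. Then

$$
r(z)\text{ is feasible},\qquad z\le z(r(z)),\qquad C(r(z))\le c^\top x. \tag{3}
$$

Hence $v^*=\min\{C(r):S(r)\ge m\}$.

We first bound the feasible vectors by the second-moment argument of Chung and Erdős (1952). It uses the following test:

$$
|\{j:R_{ij}\le s,\ R_{lj}\le s'\}|\le\frac{ss'}{N}+\frac{2\beta N}{n^2},\qquad\forall i\ne l,\quad s,s'\in\{0,\dots,k\}. \tag{4}
$$

**Lemma 1.** *If (4) holds, then every feasible $r$ lies in $\Lambda:=\{r\in\{0,\dots,k\}^n:\|r\|_1\le2\beta N\}$.*

*Proof.* Let $\nu_j=|\{i:R_{ij}\le r_i\}|$ and $s=\|r\|_1=\sum_j\nu_j$. At most $\varepsilon N$ of the $\nu_j$ are nonzero. By the Cauchy–Schwarz inequality and (4),

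$$
s^2\le\varepsilon N\sum_j\nu_j^2\le\varepsilon N\big(s+s^2/N+2\beta N\big).
$$

This rearranges to $(s-2\beta N)(s+\beta N)\le0$. □

### 2.2. The Anchored Outer Approximation

Fix an integer $K\ge3$ and an *anchor* $a\in\Lambda$ with $S(a)>0$. For $r\in\{0,\dots,k\}^n$, let $\sigma_i=\operatorname{sign}(a_i-r_i)$, and let $J_i$ be the set of integers in $(\min\{a_i,r_i\},\max\{a_i,r_i\}]$. For $T\subseteq[n]$, define

$$
X_T=|\{j:R_{ij}\in J_i\ \forall i\in T,\ \ R_{ij}>a_i\ \forall i\notin T\}|,\qquad Y_T=|\{j:R_{ij}\in J_i\ \forall i\in T\}|.
$$

With $q_i=X_{\{i\}}/S(a)$, we approximate $S(r)$ by the product

$$
G_a(r)=S(a)\prod_{i\in[n]}(1+\sigma_iq_i).
$$

For an integer $d\ge0$, define the error certificate

$$
\begin{aligned}
E_a(d)={}&\sum_{2\le|T|<K}\max_r\Big|X_T-S(a)\prod_{i\in T}q_i\Big|+\sum_{|T|=K}\max_r\Big|Y_T-N\prod_{i\in T}\frac{|J_i|}{N}\Big|\\
&+2S(a)\sum_{l=K}^{n}\frac{(d/S(a))^l}{l!},
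\end{aligned} \tag{5}
$$

where each maximum is over $r\in\{0,\dots,k\}^n$ with $\|r-a\|_1\le d$. The term indexed by $T$ depends only on $(r_i)_{i\in T}$. Thus, for $d\le nN$, enumeration computes $E_a(d)$ in $(nN)^{K+O(1)}$ time.

**Lemma 2.** *For every $r\in\{0,\dots,k\}^n$, we have $|S(r)-G_a(r)|\le E_a(\|r-a\|_1)$.*

*Proof.* Let $d=\|r-a\|_1$ and $\sigma_T=\prod_{i\in T}\sigma_i$. We have

$$
\mathbb I\{R_{ij}>r_i\}=\mathbb I\{R_{ij}>a_i\}+\sigma_i\mathbb I\{R_{ij}\in J_i\}.
$$

Multiplying over $i$ and summing over $j$ gives $S(r)=\sum_T\sigma_TX_T$. Likewise, $G_a(r)=\sum_T\sigma_TS(a)\prod_{i\in T}q_i$. The terms with $|T|\le1$ agree, and those with $2\le|T|<K$ are covered by the first sum in (5). If $K>n$, we are done.

Otherwise, group the sets with $|T|\ge K$ by the set $T_0$ of their $K$ smallest elements. For each scenario, summing within a group turns the factors with $i>\max T_0$ back into $\prod_{i>\max T_0}\mathbb I\{R_{ij}>r_i\}\in\{0,1\}$. Therefore,

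$$
\Big|\sum_{|T|\ge K}\sigma_TX_T\Big|\le\sum_{|T_0|=K}Y_{T_0}.
$$

For $w\ge0$, we have $\sum_{|T|=l}\prod_{i\in T}w_i\le\|w\|_1^l/l!$. So the right-hand side is at most the second sum in (5) plus $N(d/N)^K/K!$, and the latter is at most $S(a)(d/S(a))^K/K!$. Finally, $\sum_iq_i\le d/S(a)$. Hence the terms of $G_a(r)$ with $|T|\ge K$ total at most $S(a)\sum_{l=K}^n(d/S(a))^l/l!$ in absolute value. □

The factor $1+\sigma_iq_i$ equals $S(a+(r_i-a_i)\mathbf e_i)/S(a)$. It depends only on $r_i$ and lies in $\{0\}\cup[1/N,N]$. Round each positive factor up to an integer power of $1+1/(nN^2)$, and let $\widehat G_a(r)$ be the resulting value of $G_a(r)$. Then $G_a\le\widehat G_a\le(1+2/N^2)G_a$. Our outer approximation is

$$
\mathcal O(a)=\big\{r\in\Lambda:\ \widehat G_a(r)+E_a(\|r-a\|_1)\ge m\big\}.
$$

By Lemma 2, $\mathcal O(a)$ contains every feasible $r\in\Lambda$, and

$$
r\in\mathcal O(a)\quad\Longrightarrow\quad S(r)\ge m-3E_a(\|r-a\|_1)-2/N. \tag{6}
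$$

### 2.3. Implementation of the Variable Fixing Procedure

The approximation is most accurate near its anchor. We therefore move the anchor repeatedly to the minimizer of the current approximation.

**Algorithm 1** Anchored Variable Fixing of Order $K$

1. If (4) fails, stop without fixing. Otherwise, set $a=0$.
2. Repeat $\lceil\log_2(nN)\rceil$ times: replace $a$ by a minimizer of $C$ over $\mathcal O(a)$, and stop without fixing if $S(a)=0$.
3. Compute $v^L=\min\{C(r):r\in\mathcal O(a),\ r\ne a\}$.
4. If $S(a)=m$ and $v^L>C(a)$, fix $z=z(a)$. Otherwise, fix nothing.

**Theorem 1.** *On every instance, Algorithm 1 runs in $(nN)^{K+O(1)}$ time. If it fixes $z=z(a)$, then every optimal solution of (1) has $z=z(a)$.*

*Proof.* Membership of $r$ in $\mathcal O(a)$ depends on three sums over the rows: $\sum_ir_i$, $\sum_i|r_i-a_i|$, and the sum of the exponents of the rounded factors. A zero factor is given the exponent $-\infty$. The partial sums take $(nN)^{O(1)}$ values, and $C$ is separable. Hence dynamic programming over the rows minimizes $C$ over $\mathcal O(a)$. Omitting the final states whose second sum is zero gives $v^L$.

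Suppose that Step 4 fixes the variables, and let $(x,z)$ be feasible to (1) with $z\ne z(a)$. If $r(z)=a$, then (3) and $S(a)=m$ would force $z=z(a)$. Thus $r(z)\in\mathcal O(a)\setminus\{a\}$ by Lemmas 1 and 2. Consequently, $c^\top x\ge v^L>C(a)\ge v^*$. □

In the framework of theorem 1 of Jiang and Xie (2023), $C(a)$ is the inner bound. The number $v^L$ is a common outer bound for the $N$ restrictions $z_j=1-z_j(a)$.

## 3. Theoretical Analysis of Variable Fixing

### 3.1. Joint DRCCPs with Independent Continuous Marginals

Let all entries $\xi_i^j$ be independent, and let those in row $i$ have a continuous distribution function $F_i$. For positive arguments, define

$$
\varphi_i(u_i)=c_i\big(\theta+F_i^{-1}(e^{-u_i})\big),\qquad \Psi(u)=\sum_i\varphi_i(u_i).
$$

Under the true distribution, the problem is $\min\{\Psi(u):u>0,\ \|u\|_1\le t\}$. We assume that its solution is nondegenerate, as quantified by a parameter $\gamma\in(0,1/2]$.

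**Assumption 1.** *There are $\lambda>0$ and a vector $u^*$, with $\|u^*\|_1=t$ and $u_i^*\ge2\gamma/n$ for all $i$, such that:*

*(i) for all $u>0$ with $\|u\|_1\le\tau$,*

$$
\Psi(u)-\Psi(u^*)+\lambda(\|u\|_1-t)\ge\gamma\lambda\|u-u^*\|_1^2;
$$

*(ii) whenever $|u_i-u_i^*|\le\gamma/n$, the function $\varphi_i$ is differentiable at $u_i$, and*

$$
|\varphi_i'(u_i)+\lambda|\le\lambda n|u_i-u_i^*|/(2\gamma).
$$

The marginals need not be identical or log-concave. The following is our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a constant $A=A(\varepsilon)$ with the following property. Suppose that the entries are independent as above, that Assumption 1 holds, and that*

$$
K\ge A\log(1/\gamma),\qquad N\ge\Big(\frac{n\log N}{\gamma}\Big)^{AK}.
$$

*Then, with probability at least $1-N^{-1/100}$, Algorithm 1 fixes all binary variables of (1). Exactly $\lfloor N\varepsilon\rfloor$ are fixed to zero, and the others are fixed to one.*

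*Proof.* See Appendix A.1. □

### 3.2. Joint DRCCPs with i.i.d. Log-Concave Marginals

We now take $c=\mathbf e$ and a common continuous log-concave distribution function $F$, as in (2). Where $F$ has a positive differentiable density $f$, define the curvature

$$
\kappa(u)=u\Big(1-\frac{F(x)f'(x)}{f(x)^2}\Big),\qquad x=F^{-1}(e^{-u}).
$$

**Proposition 1.** *Suppose that $\kappa$ is defined and satisfies $\kappa_1\le\kappa\le\kappa_2$ on $[t/(2n),3t/(2n)]$, where $0<\kappa_1\le1$. Then Assumption 1 holds with $\gamma=\gamma_0\kappa_1$, where $\gamma_0>0$ depends only on $\varepsilon$ and $\kappa_2$.*

*Proof.* Write $\varphi=\varphi_i$, which is convex because $F$ is log-concave. Let $\bar u=t/n$, $u^*=\bar u\mathbf e$, $\lambda=-\varphi'(\bar u)$, and

$$
\psi(u)=\big(\varphi(u)-\varphi(\bar u)\big)/\lambda+u-\bar u .
$$

Then $\psi(\bar u)=\psi'(\bar u)=0$. Differentiation gives $\kappa(u)=-u\varphi''(u)/\varphi'(u)$. Hence, on $[\bar u/2,3\bar u/2]$, we have $2^{-\kappa_2}\le-\varphi'/\lambda\le2^{\kappa_2}$ and

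$$
\mu/\bar u\le\psi''\le\kappa_22^{\kappa_2+1}/\bar u,\qquad\text{where }\mu=\kappa_12^{-\kappa_2-1}.
$$

The upper bound gives (ii) if $\gamma\le\min\{t/2,\ t/(\kappa_22^{\kappa_2+2})\}$. This choice also gives $u_i^*\ge2\gamma/n$.

The lower bound gives $\psi(\bar u+\delta)\ge\mu\delta^2/(2\bar u)$ for $|\delta|\le\bar u/2$. By convexity, $\psi(\bar u+\delta)\ge\mu|\delta|/4$ on the rest of the domain. For a vector $u>0$ with $\|u\|_1\le\tau$, the Cauchy–Schwarz inequality now yields

$$
\sum_i\psi(u_i)\ge\frac\mu4\sum_i\frac{(u_i-\bar u)^2}{\bar u+|u_i-\bar u|}\ge\frac{\mu\|u-u^*\|_1^2}{4(2t+\tau)}.
$$

This is (i) when $\gamma\le\mu/(4(2t+\tau))$. □

**Corollary 1.** *Fix $\varepsilon$ and a continuous log-concave $F$ whose curvature is bounded and bounded away from zero on $(0,t]$. Then there are constants $K$, $\alpha>0$ and $N_0$ such that the following holds for $c=\mathbf e$, all $\theta\ge0$, all $N\ge N_0$ and all $n\le N^\alpha$. On i.i.d. entries with law $F$, Algorithm 1 runs in polynomial time and fixes all variables with probability at least $1-N^{-1/100}$. This covers the normal, exponential, logistic and Gumbel distributions.*

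*Proof.* By Proposition 1, $\gamma$ does not depend on $n$. Apply Theorem 2 with $K=\lceil A\log(1/\gamma)\rceil$ and $\alpha=1/(2AK)$.

The curvature is invariant under changes of location and scale. For the four listed laws, it equals, respectively,

$$
u\Big(1+\frac{x\Phi(x)}{\Phi'(x)}\Big),\qquad\frac{u}{1-e^{-u}},\qquad\frac{u}{e^u-1},\qquad1.
$$

Each is continuous, is positive, and tends to $1$ as $u\downarrow0$. In the normal case, positivity follows from $\Phi'(x)+x\Phi(x)=\int_{-\infty}^x\Phi$, and the limit follows from $1-\Phi(x)\sim\Phi'(x)/x$. □

The uniform distribution has $\kappa(u)=u$ and is not covered by Corollary 1. For it, Proposition 1 gives $\gamma=\Theta(1/n)$. Theorem 2 then gives complete fixing in $N^{O(\log n)}$ time once $N\ge n^{A'\log n}$, for a constant $A'=A'(\varepsilon)$.

**Corollary 2.** *Fix $\varepsilon$, let the entries be i.i.d. standard normal, and let $c=\mathbf e$. Let $n\to\infty$ with $n^{1/\alpha}\le N\le e^{n/4}$, where $K$ and $\alpha$ are as in Corollary 1. With probability tending to one, Algorithm 1 fixes all variables, whereas corollary 4 of Jiang and Xie (2023) fixes none, even when given $v^*$.*

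*Proof.* The first claim is Corollary 1. By Lemma 5 in Appendix A.1 with $h=0$, we have $v^*-n\theta\ge n\Phi^{-1}(e^{-2t/n})\ge n$ with probability tending to one. The single-scenario rule needs $\mathbf e^\top\xi^j>v^*-n\theta$. The probability that $\mathbf e^\top\xi^j>n$ for some $j$ is at most $Ne^{-n/2}\to0$. □

### 3.3. Single RCCPs with Gaussian Left-Hand Sides

A special case of the model in section 6.3 of Jiang and Xie (2023) is

$$
\min_{x\in\mathbb R^{n+1},\ z\in\{0,1\}^N}\Big\{-\mathbf e^\top x:\ z_j=1\Rightarrow x^\top\xi^j\le1,\ \forall j\in[N],\quad\sum_jz_j\ge m\Big\} \tag{7}
$$

with standard normal scenarios. We give evidence that Corollary 1 has no analogue here.

In the *continuous learning with errors* (CLWE) problem, one receives polynomially many i.i.d. pairs $(y,s)\in\mathbb R^n\times[0,1)$ with $y$ standard normal. The task is to distinguish two cases.

- In the null case, $s$ is uniform and independent of $y$.
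- In the planted case, $s=\sqrt{2n/\pi}\,w^\top y+\nu \bmod 1$. Here $w$ is a hidden unit vector, and $\nu$ is independent centered normal noise with variance $1/(2\pi n^2)$.

Bruna et al. (2021) show that an efficient distinguisher would give efficient quantum algorithms for approximating worst-case lattice problems within polynomial factors. Our reduction follows the approach used for learning halfspaces by Tiegel (2023) and Diakonikolas et al. (2023). In it, we treat real arithmetic, fractional parts and $\Phi^{-1}$ as elementary operations.

**Proposition 2.** *Fix $\varepsilon\in(0,1/2)$ and an integer $\ell\ge10$, and let $N=n^\ell$. Suppose that a polynomial-time fixing procedure never changes the optimal value of (7). Suppose also that, for all large $n$, it fixes all variables with probability at least $1/2$ on i.i.d. standard normal scenarios. Then the two CLWE cases can be distinguished in polynomial time with advantage at least $1/2-o(1)$.*

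*Proof.* See Appendix A.2. □

## 4. Conclusion

For model (1) with independent marginals satisfying Assumption 1, and with $\varepsilon$ and $\gamma$ fixed, comparing inner and outer bounds can determine every binary variable in polynomial time. This happens with high probability once $N$ exceeds a polynomial in $n$. Our analysis does not cover dependent rows, side constraints on $x$, or Wasserstein ambiguity sets of finite type. It also remains open whether a sample size nearly linear in $n$ suffices.

## Appendix A. Proofs

### A.1. Proof of Theorem 2

We show that each pass of Step 2 at least halves the distance from the anchor to the optimum. Far from the optimum, quadratic growth dominates the error certificate (Lemmas 4 and 5). At intermediate distances, the random spacings dominate it (Lemma 7). Close to the optimum, the approximation is exact (Lemma 8).

**Conventions.** Let $\Gamma=(n\log N/\gamma)^K\ge4^K$, so that $N\ge\Gamma^A$. We write $P\lesssim Q$ or $P=\tilde O(Q)$ if $|P|\le\Gamma^{O(1)}Q$. All constants in $O(\cdot)$, as well as $A_1$ and $A_2$ below, depend only on $\varepsilon$.

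We choose $A\ge5$ last. For fixed exponents $\alpha_1<\alpha_2$, a large $A$ ensures $\tilde O(N^{\alpha_1})\le N^{\alpha_2}$. We use this a bounded number of times without comment.

The variables $\zeta_i^j=-\log F_i(\xi_i^j)$ are i.i.d. standard exponential. Let $U_i(s)$ be the $(s+1)$th smallest of them in row $i$. Put $U(r)=(U_i(r_i))_{i\in[n]}$ and $H(u)=|\{j:\zeta^j\ge u\}|$. Almost surely,

$$
R_{ij}>s\iff\zeta_i^j\ge U_i(s),\qquad S(r)=H(U(r)),\qquad C(r)=\Psi(U(r)).
$$

Moreover, $u>0$ and $H(u)\ge m$ imply $v^*\le\Psi(u)$. By Rényi (1953),

$$
U_i(s)=\sum_{l=0}^s\frac{\chi_{il}}{N-l}, \tag{8}
$$

where the $\chi_{il}$ are i.i.d. standard exponential and independent of the ranks.

If $r_i>r_i'$, then $C(r)$ is strictly decreasing in $\chi_{i,r_i}$, while $C(r')$ does not depend on it. So the values $C(r)$ are almost surely distinct, and there is a unique optimal feasible vector $r^*$.

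We also have $S(r^*)=m$. Otherwise, $r_1^*\le N-S(r^*)<k$, and $r^*+\mathbf e_1$ would be feasible and cheaper.

A *box* is a product of $n$ intervals. Let $L=40n\log N$.

**Lemma 3.** *With probability at least $1-1/N$, the following event $\mathcal E$ occurs. For every box $B$, the count $N_B=|\{j:\zeta^j\in B\}|$ and its mean $\mu_B=N\,\mathbb P\{\zeta^1\in B\}$ satisfy*

$$
|N_B-\mu_B|\le\sqrt{\mu_BL}+L. \tag{9}
$$

*In particular, $N_B\le2\mu_B+2L$ and $\mu_B\le2N_B+3L$.*

*Proof.* Cut each axis into $nN$ intervals of equal probability. Since $n\le N$, there are at most $N^{6n}$ boxes with grid endpoints. Let $y=8n\log N$. By Bernstein's inequality, all of them satisfy $|N_B-\mu_B|\le\sqrt{2\mu_By}+2y/3$, except with probability $2N^{6n}e^{-y}\le1/N$.

Apart from the grid hyperplanes, which almost surely contain no sample, every box lies between two grid boxes whose means differ by at most $2$. The inner one may be empty. This gives (9). The last claims follow from $\sqrt{\mu_BL}\le(\mu_B+L)/2$. □

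We record four consequences of $\mathcal E$. First, the box $\{\zeta_i<U_i(s)\}$ contains exactly $s$ samples, so its probability is $s/N+O(\sqrt{L/N})$. Applying (9) to the intersection of two such boxes shows that test (4) holds. We also obtain

$$
U_i(s)=-\log(1-s/N)+\tilde O(N^{-1/2}),\qquad 0\le s\le k. \tag{10}
$$

Second, $-\log(1-s/N)\le s/(pN)$ for $s\le k$. Hence

$$
\|U(r)\|_1\le\tau,\qquad S(r)\ge e^{-\tau}N/2,\qquad\forall r\in\Lambda. \tag{11}
$$

Third, since the exponential density is at most one,

$$
\|r-r'\|_1\le2N\|U(r)-U(r')\|_1+2nL. \tag{12}
$$

Fourth, changing one coordinate at a time writes $H(u)-H(u^*)$ as a signed sum of $n$ box counts. The $i$th box has probability at most $|u_i-u_i^*|$. Therefore, for all $u>0$,

$$
H(u)=H(u^*)+pN\big(e^{t-\|u\|_1}-1\big)+\tilde O\big(\sqrt{N\|u-u^*\|_1}+1\big). \tag{13}
$$

**Lemma 4.** *On $\mathcal E$, for all $a\in\Lambda$ and $d\le4\beta N$,*

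$$
E_a(d)\le A_12^{-K}d^3/N^2+\tilde O\big(1+d/\sqrt N\big).
$$

*Proof.* Let $\rho=(d+L)/N=O(1)$, and fix $r$ with $\|r-a\|_1\le d$. The condition $R_{ij}\in J_i$ says that $\zeta_i^j$ lies in the half-open interval between $U_i(a_i)$ and $U_i(r_i)$. By Lemma 3, this interval has probability $\pi_i\le3\rho$.

Put $P_0=e^{-\|U(a)\|_1}\ge e^{-\tau}$ and $w_i=\pi_ie^{U_i(a_i)}=O(\rho)$. Then $X_T$ and $Y_T$ count the samples in boxes of probabilities $P_0\prod_{i\in T}w_i$ and $\prod_{i\in T}\pi_i$, respectively. Using (9) and $L\le N\rho$, we get

$$
S(a)=NP_0\big(1+O(\sqrt{L/N})\big),\quad q_i=w_i+O\big(\sqrt{\rho L/N}\big),\quad \frac{|J_i|}N=\pi_i+O\big(\sqrt{\rho L/N}\big).
$$

In particular, $q_i=O(\rho)$. For $2\le|T|\le K$, replacing one factor at a time gives

$$
S(a)\prod_{i\in T}q_i=NP_0\prod_{i\in T}w_i+\tilde O(\rho\sqrt N),\qquad N\prod_{i\in T}\frac{|J_i|}N=N\prod_{i\in T}\pi_i+\tilde O(\rho\sqrt N).
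$$

Both boxes have probability $\tilde O(\rho^2)$. By (9), $X_T$ and $Y_T$ differ from the same main terms by $\tilde O(\rho\sqrt N+1)$. There are at most $(n+1)^K$ sets $T$, so the first two sums in (5) are $\tilde O(1+d/\sqrt N)$.

By (11), $d/S(a)\le8\beta e^\tau$. Hence the last term in (5) is at most

$$
\frac{8e^{2\tau}d^3}{N^2}\sum_{l\ge K}\frac{(8\beta e^\tau)^{l-3}}{l!}\le A_12^{-K}\frac{d^3}{N^2}.\qquad\square
$$

For $h\ge0$, define the set of nearly feasible and nearly optimal vectors

$$
\mathcal M(h)=\{r\in\Lambda:\ S(r)\ge m-h,\ \ C(r)\le v^*+\lambda h/N\}.
$$

On $\mathcal E$, Lemma 1 gives $r^*\in\mathcal M(0)$.

**Lemma 5.** *On $\mathcal E$, every $h\ge0$ and $r\in\mathcal M(h)$ satisfy*

$$
\max\big\{N\|U(r)-u^*\|_1^2,\ \|r-r^*\|_1^2/N\big\}\le A_2h/\gamma+\tilde O(N^{1/3}).
$$

*Proof.* Let $b=(H(u^*)-m)/(pN)$, so that $b=\tilde O(N^{-1/2})$. Set $u^\circ=u^*+(b-N^{-2/3})\mathbf e_1$. By (13) and $e^{-x}\ge1-x$,

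$$
H(u^\circ)\ge m+pN^{1/3}-\tilde O(N^{1/4})\ge m.
$$

Assumption 1(ii) then gives

$$
v^*\le\Psi(u^\circ)\le\Psi(u^*)-\lambda b+\tilde O(\lambda N^{-2/3}). \tag{14}
$$

Now let $u=U(r)$, $\Delta=\|u-u^*\|_1$ and $y=\|u\|_1-t\le\tau$. Since $H(u)\ge m-h$, (13) yields

$$
e^{-y}\ge1-b-\eta,\qquad\text{where }\ 0\le\eta\le\frac h{pN}+\tilde O\Big(\sqrt{\Delta/N}+\frac1N\Big).
$$

Because $e^{-b}\le1-b+b^2$, we have $e^{-b}-e^{-y}\le b^2+\eta$. If $y>b$, the left-hand side is at least $e^{-\tau}(y-b)$. So $y-b\le e^\tau(b^2+\eta)$ in all cases.

Combining Assumption 1(i), the bound $\Psi(u)\le v^*+\lambda h/N$ and (14), we obtain

$$
\gamma\Delta^2\le y-b+\frac hN+\tilde O(N^{-2/3})\le\Big(1+\frac{e^\tau}p\Big)\frac hN+\tilde O\big(\sqrt{\Delta/N}+N^{-2/3}\big).
$$

By Young's inequality, $\tilde O(\sqrt{\Delta/N})\le\gamma\Delta^2/2+\tilde O(N^{-2/3})$. This proves the bound on $N\Delta^2$. Applying it also to $r^*$ and using (12) proves the other bound, after enlarging $A_2$. □

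**Lemma 6.** *On $\mathcal E$, for every $1\le h\le N^{1/4}$ and $r\in\mathcal M(h)$, there is $\bar r\in\Lambda$ with*

$$
S(\bar r)\ge m+2,\qquad C(\bar r)\le v^*+\tilde O(\lambda h/N),\qquad\|\bar r-r\|_1\lesssim h.
$$

*Proof.* Let $u=U(r)$, $\delta=e^\tau(2h+4+3L)/N$ and $u'=u-\delta\mathbf e_1$. By Lemma 5, both $u_1$ and $u_1'$ lie within $\gamma/n$ of $u_1^*$. Hence $\Psi(u')\le C(r)+2\lambda\delta$.

The difference $H(u')-H(u)$ counts the samples in a box of probability at least $e^{-\tau}\delta$. By Lemma 3, it is at least $h+2$.

Obtain $\bar r$ from $r$ by lowering $r_1$ to $|\{j:\zeta_1^j<u_1'\}|$. Then $S(\bar r)=H(u')\ge m+2$ and $C(\bar r)\le\Psi(u')$. Lemma 3 also gives $r_1-\bar r_1\le2N\delta+2L$. □

**Lemma 7.** *There is an event $\mathcal E'\subseteq\mathcal E$ of probability $1-\tilde O(N^{-0.02})$ on which*

$$
\|r-r^*\|_1\le h^{2/3}N^{0.46}\qquad\text{for all }1\le h\le N^{1/4}\text{ and }r\in\mathcal M(h).
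$$

*Proof.* For a deterministic $\omega=\tilde O(N^{-1/3})$, define

$$
I_i=\{l\in\{0,\dots,k\}:\ |-\log(1-l/N)-u_i^*|\le\omega\}.
$$

This is a deterministic set of consecutive integers with diameter at most $2\omega N$. By Lemma 5 and (10), we can choose $\omega$ so that two facts hold on $\mathcal E$:

- every $r\in\mathcal M(N^{1/3})$ has $r_i\in I_i$;
- every $l\in I_i$ has $|U_i(l)-u_i^*|\le\gamma/n$.

For $s\in\{1,2,4,\dots\}$, let $g_s=s^{3/2}N^{-2/3-0.02}$. An *$s$-block* of row $i$ is a set $\{\ell,\dots,\ell+s\}\subseteq I_i$ with $\ell$ a multiple of $s$. For such a block, let

$$
\begin{aligned}
V^-&=\min\{C(r):S(r)\ge m,\ r_i\le\ell\},\\
V^+&=\min\{C(r):S(r)\ge m,\ r_i\ge\ell+s,\ r_i\in I_i\}.
\end{aligned}
$$

Call the block *bad* if $|V^+-V^-|\le\lambda g_s/N$.

Condition on all ranks and on all variables in (8) except $\chi_{i,\ell+1},\dots,\chi_{i,\ell+s}$. This determines the feasible set and the finite value $V^-$. Let $Z=U_i(\ell+s)-U_i(\ell)$. For $l\ge\ell+s$, the value $U_i(l)$ is $Z$ plus a constant, so $V^+$ is a function of $Z$.

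Consider the values of $Z$ for which $|U_i(l)-u_i^*|\le\gamma/n$ for all $l\in I_i$ with $l\ge\ell+s$. They form an interval that is determined by the conditioning and contains $Z$ on $\mathcal E$. On this interval, Assumption 1(ii) shows that $V^+$ is either identically $+\infty$ or decreasing at rate at least $\lambda/2$. So the bad values of $Z$ in the interval have measure at most $4g_s/N$.

The variable $Z$ is a sum of independent exponential variables and is independent of the conditioning. It has a log-concave density and variance at least $s/N^2$. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ (Lovász and Vempala 2007, lemma 5.5). Therefore,

$$
\mathbb P\{\mathcal E\text{ occurs and the block is bad}\}\le4g_s/\sqrt s .
$$

Each row has at most $2\omega N/s$ blocks of size $s$, and $(2\omega N/s)\cdot4g_s/\sqrt s\lesssim N^{-0.02}$. Let $\mathcal E'$ be the event that $\mathcal E$ occurs and no block is bad. A union bound over the $n$ rows and $O(\log N)$ sizes gives the stated probability.

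Assume $\mathcal E'$, and let $r\in\mathcal M(h)$. Lemma 6 gives a feasible $\bar r\in\mathcal M(g)$ with $1\le g\lesssim h$, so $g\le N^{1/3}$. Let $s$ be the least power of two with $g_s\ge g$. Then $s\le2g^{2/3}N^{0.458}$.

If $|\bar r_i-r_i^*|\ge2s$, then an $s$-block lies between $\bar r_i$ and $r_i^*$. For this block, both $V^-$ and $V^+$ lie in $[v^*,v^*+\lambda g/N]$, so it is bad. This is excluded, and hence

$$
\|r-r^*\|_1\le2ns+\tilde O(h)\le h^{2/3}N^{0.46}.\qquad\square
$$

Call scenario $j$ *critical in row $i$* if $|R_{ij}-r_i^*|\le N^{0.48}$.

**Lemma 8.** *The probability that $\mathcal E'$ occurs and some scenario is critical in two rows is at most $25n^2N^{-0.04}$.*

*Proof.* Fix rows $i\ne l$ and a scenario $j$. Draw $j'$ uniformly from $[N]$, independently of the data, and exchange $\xi_l^j$ with $\xi_l^{j'}$. Use primes for the new data. For every value of $j'$, the new data have the original law. Hence they are independent of $j'$.

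The exchange leaves $C$ unchanged, and $|S'-S|\le2$. Let $r'$ minimize $C$ over $\{r\in\Lambda:S'(r)\ge m\}$. Almost surely, $r'$ is a function of the new data that does not depend on how the scenarios are labeled.

Suppose that the original data lie in $\mathcal E'$. Apply Lemma 6 to $r^*$ with $h=1$. The resulting vector is feasible for the new data, so $C(r')\le v^*+\tilde O(\lambda/N)$. Also, $S(r')\ge m-2$. Thus $r'\in\mathcal M(h)$ for some $h\lesssim1$, and Lemma 7 gives $\|r'-r^*\|_1\le N^{0.48}$.

If in addition $j$ is critical in rows $i$ and $l$, then

$$
|R'_{ij}-r'_i|\le2N^{0.48}\qquad\text{and}\qquad|R'_{lj'}-r'_l|\le2N^{0.48}.
$$

Each inequality is satisfied by at most $5N^{0.48}$ scenario indices. By exchangeability, the first has probability at most $5N^{-0.52}$. Given the new data, the second has probability at most $5N^{-0.52}$, because $j'$ is uniform. Both therefore hold with probability at most $25N^{-1.04}$. Summing over $i$, $l$ and $j$ proves the claim. □

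*Proof of Theorem 2.* By Lemmas 7 and 8, with probability at least $1-N^{-0.01}$, the event $\mathcal E'$ occurs and no scenario is critical in two rows. Assume this. We claim that

$$
a\in\Lambda,\quad r\in\mathcal O(a),\quad C(r)\le v^*\qquad\Longrightarrow\qquad\|r-r^*\|_1\le\tfrac12\|a-r^*\|_1. \tag{15}
$$

Suppose that some $a$ and $r$ violate (15). Let $D=\|r-r^*\|_1\ge1$ and $d=\|r-a\|_1$. Then $\|a-r^*\|_1<2D$ and $d\le\min\{3D,4\beta N\}$. By (6), we have $r\in\mathcal M(h)$ for $h=1+3E_a(d)$. We reach a contradiction in three steps.

**Step 1.** Since $d^3/N^2\le36\beta D^2/N$, Lemmas 4 and 5 give

$$
\frac{D^2}N\le\frac{108\beta A_1A_22^{-K}}{\gamma}\cdot\frac{D^2}N+\tilde O\Big(\frac D{\sqrt N}+N^{1/3}\Big).
$$

The first coefficient is at most $1/2$ for large $A$, because $K\ge A\log(1/\gamma)$ and $\gamma\le1/2$. Hence $D\lesssim N^{2/3}$.

**Step 2.** Now $d^3/N^2\lesssim1$, so Lemma 4 gives $h\lesssim1+D/\sqrt N\lesssim N^{1/6}$. Lemma 7 applies and yields

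$$
D\lesssim N^{0.46}+D^{2/3}N^{0.46-1/3}.
$$

If the second term is the larger one, then $D\lesssim N^{0.38}$. In either case, $D\lesssim N^{0.46}$.

**Step 3.** Every set $J_i$ that occurs in the maxima defining $E_a(d)$ lies within distance $d+2D\le5D\le N^{0.48}$ of $r_i^*$. No scenario is critical in two rows, so $X_T=Y_T=0$ in these maxima whenever $|T|\ge2$.

Since $q_i\le d/S(a)\le1$, each maximum in (5) is then at most $d^2/S(a)$, and the last term of (5) is $O(d^2/S(a))$. Thus $E_a(d)\lesssim d^2/N\lesssim N^{-0.08}$.

By (6), $S(r)>m-1$, so $r$ is feasible. Since $C(r)\le v^*$, we get $r=r^*$. This contradicts $D\ge1$ and proves (15).

It remains to follow the algorithm. Test (4) holds, and $S(a)>0$ on $\Lambda$ by (11), so it does not stop early. Every set $\mathcal O(a)$ contains $r^*$, so each new anchor costs at most $v^*$. By (15), each pass at least halves $\|a-r^*\|_1$. This integer is initially below $nN$, so Step 2 of the algorithm ends with $a=r^*$.

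Finally, (15) with $a=r^*$ shows that every other point of $\mathcal O(r^*)$ costs more than $v^*$. Hence $v^L>C(r^*)$. Since $S(r^*)=m$, Step 4 fixes $m$ variables to one and $k$ variables to zero. □

### A.2. Proof of Proposition 2

After an orthogonal change of coordinates and a rescaling of the objective, (7) maximizes $x_1$. Let $x_1^*$ be the optimal value. Put $z_0=\Phi^{-1}(p)>0$, $M=n^3$ and $g=\sqrt{2n/\pi}$.

From each CLWE sample $(y,s)$, build a scenario $\xi=(\xi_1,y)$ with

$$
\xi_1=\Phi^{-1}\Big(\frac{I+\operatorname{frac}(s+Mp-3/8)}{M}\Big),
$$

where $I$ is independent and uniform on $\{0,\dots,M-1\}$, and $\operatorname{frac}$ denotes the fractional part.

**Step 1.** In the null case, $\xi$ is standard normal. By the Vapnik–Chervonenkis inequality, with probability $1-o(1)$, the empirical and true probabilities of all halfspaces differ by $O(\sqrt{n\log N/N})=o(n^{-4})$. Every feasible $x\ne0$ then satisfies $\Phi(1/\|x\|_2)\ge p-o(n^{-4})$. Hence $x_1^*\le1/z_0+n^{-4}$ for large $n$.

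**Step 2.** In the planted case, let $W=w^\top y$ and $X=gW+\nu+Mp-3/8$. Then $M\Phi(\xi_1)=I+\operatorname{frac}(X)$. Consider the halfspace

$$
\xi_1\le z_0+\frac{gW-1/4}{M\Phi'(z_0)}. \tag{16}
$$

Except with probability $e^{-\Omega(\sqrt n)}$, we have $|W|\le n^{1/4}$ and $|\nu|\le1/16$. In that case, for large $n$, we have $0\le X<M$. By Taylor's theorem, the value of $M\Phi$ at the right-hand side of (16) is

$$
Mp+gW-1/4+O(n^{-3/2})\ge X.
$$

So (16) holds whenever $I\le\lfloor X\rfloor$, which has conditional probability $(\lfloor X\rfloor+1)/M$.

The variable $X$ is normal with variance tending to infinity, so $\mathbb E\operatorname{frac}(X)\to1/2$. Thus $\mathbb E(\lfloor X\rfloor+1)=Mp+1/8+o(1)$, and (16) has probability at least $p+1/(9M)$ for large $n$.

By Chebyshev's inequality, at least $m$ scenarios satisfy (16) with probability $1-o(1)$. Writing (16) in the form $x^\top\xi\le1$ then gives

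$$
x_1^*\ge\Big(z_0-\frac1{4M\Phi'(z_0)}\Big)^{-1}=\frac1{z_0}+\Omega(n^{-3}).
$$

**Step 3.** Run the fixing procedure on the constructed scenarios. If it fixes all variables, find $x_1^*$ from the remaining linear program. Answer "null" exactly when all variables are fixed and $x_1^*\le1/z_0+n^{-4}$. This happens with probability at least $1/2-o(1)$ in the null case and with probability $o(1)$ in the planted case. □
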